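\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newcommand{\NCF}{\operatorname{NCF}}
\newcommand{\NAE}{\operatorname{NAE}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbf B}
\newcommand{\X}{\mathbf X}
\newcommand{\Sl}{\mathbf S}
\newcommand{\F}{\mathcal F}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open Problem}

\title{Contextual Fraction at the Extremes: An All-or-Nothing Boolean Dichotomy, Slice Rigidity, and Exact Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

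\begin{document}
\maketitle

\begin{abstract}
An empirical model is noncontextual when its noncontextual fraction $\NCF$ is one, and strongly contextual when $\NCF$ is zero. We classify the complexity of separating these extremes for every fixed finite one-sorted Boolean template with balanced, rational, full-support tables. The separation is polynomial-time in Schaefer's six tractable cases. In every other case it is NP-hard, for every choice of such tables, on instances of bounded occurrence.

For these hard templates we also find the exact limit of approximation when a solution is supplied. Let $\lambda$ be the least table entry, doubled if all relations are closed under complementation. Every satisfiable instance has $\NCF\ge\lambda$, and it is NP-hard to distinguish $\NCF=1$ from $\NCF=\lambda$. Thus the optimal additive error is $(1-\lambda)/2$, unless $\mathsf P=\mathsf{NP}$.

The proofs rest on a rigidity theorem for hard templates. On a sufficiently large Hamming slice, a function that preserves the relations merely on matrices with exactly the prescribed column frequencies is a dictator or a negated dictator, at every point. The dichotomy does not extend to three values: we give a three-valued template with NP-complete satisfiability for which a bipartiteness test separates the two extremes.
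\end{abstract}

\section{Introduction}

The noncontextual fraction of an empirical model is the largest mass of global assignments that fits under its local probability tables \cite{ABM}. It is zero exactly when the supports, read as constraints, have no solution. It is one exactly when some distribution on solutions reproduces every table \cite{AB}. Deciding whether it is zero is therefore ordinary constraint satisfaction. The promise problem
\[
\NCF(e)=1\qquad\text{versus}\qquad\NCF(e)=0
\]
could be much easier, since a YES instance reveals the exact statistics of a random solution on every constraint.

This paper asks whether that information helps. For graph colouring with uniform tables it does not, because permuting the colours of one solution reproduces the tables. A Boolean template has at most two automorphisms, so a YES instance generally needs many different solutions, in prescribed proportions on every constraint at once. A general hardness theorem must achieve this for tables with no symmetry and with arbitrarily small entries.

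\paragraph{Relation to Katende's hardness results.}
Katende \cite{Kat} proves that deciding $\NCF=1$ is NP-complete for uniform $\NAE_3$, even with a supplied colouring. His unconditional constant gaps use colouring symmetry or an added gate. He asks for a gate-free constant gap, for the approximation threshold of the associated minority game, and for a classification of templates. Combining his conditional transfer \cite[Theorem 5.10]{Kat} with the recent hardness of independent sets in three-colourable graphs \cite{OAI} gives the gap $1$ versus $2/3+\varepsilon$ for that one table. We obtain the largest possible gap for every NP-hard Boolean template and every balanced table.

\subsection{Main contributions}

Templates are finite and one-sorted. Tables are rational, have full support, and have a common one-variable marginal. A Boolean template is \emph{hard} if it lies outside Schaefer's six tractable classes \cite{Sch}.

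\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.7em]
\item \textbf{All-or-nothing dichotomy.}
Separating $\NCF=1$ from $\NCF=0$ is NP-hard for every hard Boolean template and polynomial-time for every other Boolean template. The probabilities have no effect on this boundary (Theorem~\ref{thm:main}).

\item \textbf{Exact thresholds with a supplied solution.}
For every hard template, it is NP-hard to separate $\NCF=1$ from the least value $\lambda$ that a satisfiable instance can have. Constant estimates are optimal, both additively and multiplicatively, unless $\mathsf P=\mathsf{NP}$ (Corollary~\ref{cor:approx}).

\item \textbf{Slice rigidity.}
A hard template has only dictatorial solutions, up to negation, on large Hamming slices, even when only one column distribution per relation is tested (Theorem~\ref{thm:rigid}).

\item \textbf{A sharp limit on the domain.}
On three values, the promise can make an NP-complete template easy (Proposition~\ref{prop:three}).
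\end{enumerate}

\subsection{Earlier work and imported tools}

Pitowsky \cite{Pit} proved that membership in correlation polytopes is NP-complete when the probabilities are part of the input. Gottlob \cite{Got}, Abramsky, Gottlob and Kolaitis \cite{AGK}, Ham \cite{Ham}, and Ham and Jackson \cite{HJ} separate unsatisfiable instances from instances in which all suitable small partial assignments extend. These are the closest promise theorems. They control which local events occur in solutions, but not their probabilities.

The closest structural result is due to Alekseev and Filmus \cite{AF}. They show that approximate polymorphisms of a Boolean predicate, under a product measure, are close to exact generalized polymorphisms, which may use a different function at each position. Our tests have vanishing product measure, and we need a conclusion about one function at every point. We borrow their method of counting through flexible coordinates, together with Jones's regularity argument \cite{Jon} and the slice-to-cube coupling of \cite{BKLM}. The one substantial analytic theorem that we quote is It Ain't Over Till It's Over \cite{MOO}.

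The filter argument of Section~\ref{sec:filter} follows the oligarchy theorems of Dietrich and List \cite{DL} and Dokow and Holzman \cite{DH}. Those theorems assume unanimity, whereas we have to derive it. For total aggregators without unanimity, see \cite{Fil}.

\section{Balanced tables and slice instances}

A Boolean template $\B$ is a finite set of nonempty relations $R\subseteq\{0,1\}^k$, where $k$ may depend on $R$. \emph{Balanced tables} consist of a number $p\in(0,1)$ and rational distributions $\mu_R$ with support exactly $R$, under which every coordinate equals one with probability $p$. For an instance $\X$ with at least one constraint, we use the packing formula \cite[Proposition 2.3]{Kat}:
\begin{equation}\label{eq:pack}
\NCF(e_\X)=\max\Big\{\sum_h w_h:\ w\ge0,\ \sum_{h:\,h(c)=r}w_h\le\mu_R(r)\ \text{ for all }c,\ r\in R\Big\}.
\end{equation}
Here $h$ ranges over solutions, and $c$ over constraints, with relation $R$.

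The template is \emph{hard} if it is not $0$-valid, $1$-valid, Horn, dual Horn, bijunctive, or affine. It is \emph{symmetric} if every relation is closed under complementation $\neg$. Put
\[
\mu_*:=\min_{R,\ r\in R}\mu_R(r),\qquad
\lambda:=\begin{cases}2\mu_*&\text{if $\B$ is symmetric},\\ \mu_*&\text{otherwise.}\end{cases}
\]
Note that $\mu_*\le\min(p,1-p)$.

\begin{lemma}[The floor]\label{lem:floor}
Every satisfiable instance has $\NCF\ge\lambda$.
\end{lemma}

\begin{proof}
Give one solution weight $\mu_*$. In the symmetric case its complement is also a solution and uses a different tuple on every constraint, so it can receive the same weight.
\end{proof}

\begin{definition}[Slice instance]
Call $N$ \emph{admissible} if all numbers $N\mu_R(r)$ are integers. An \emph{exact $R$-matrix} is a $k\times N$ matrix in which each $r\in R$ occurs as a column exactly $N\mu_R(r)$ times. The variables of $\Sl_N$ are the points of the slice $\{x\in\{0,1\}^N:|x|=pN\}$. The rows of every exact $R$-matrix form the scope of an $R$-constraint.
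\end{definition}

Each \emph{dictator} $x\mapsto x_i$ is a solution of $\Sl_N$, and a uniformly random dictator reproduces every table. A \emph{negated dictator} $x\mapsto1-x_i$ is a solution exactly when $\B$ is symmetric.

\begin{theorem}[Slice rigidity]\label{thm:rigid}
Fix a hard Boolean template with balanced tables. For all sufficiently large admissible $N$, every solution of $\Sl_N$ is a dictator or a negated dictator.
\end{theorem}

Sections~\ref{sec:filter}--\ref{sec:rigid} prove this theorem. There, $\B$ is a fixed hard template and constants may depend on its tables. We write $\pi_p$ for the $p$-biased product measure.

\section{Fractional homomorphisms and filters}\label{sec:filter}

Write $R|_I$ for the projection of $R$ to a set $I$ of positions. A \emph{forbidden pattern} is a tuple $t\in\{0,1\}^I\setminus R|_I$. It is \emph{minimal} if all its proper subpatterns are allowed. In that case $|I|\ge2$, and $t\oplus e_i\in R|_I$ for each $i\in I$, where $e_i$ is a unit vector. A relation $Q$ is \emph{flexible} if for each position $i$ it contains two tuples that differ only at $i$.

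\begin{lemma}[Patterns of a hard template]\label{lem:patterns}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For each $b\in\{0,1\}$, some minimal forbidden pattern is constantly $b$.
\item Some minimal forbidden pattern has at least three positions.
\item Let $Q$ be a non-affine projection whose proper projections are affine. Then $Q$ is flexible, and it has a minimal forbidden pattern $t$ with $t\oplus e_i\oplus e_j\in Q$ for some $i\ne j$. Such a projection exists.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) hold because $\B$ is neither $b$-valid nor bijunctive. The projection in (iii) exists because $\B$ is not affine.

If $Q$ satisfied a nontrivial affine equation over $\mathbb F_2$, it would be the graph of an affine function over an affine projection, and hence affine. So it satisfies none, and its proper projections are full cubes. Its complement is therefore a nonempty independent set of the cube, and is not a parity class. Such a set has fewer than half the vertices, which gives flexibility. If the complement were closed under adding every $e_i\oplus e_j$, it would contain a parity class. This gives $t$.
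\end{proof}

\begin{definition}[Fractional homomorphism]
Let $\Omega$ be any set. A map $m:\{0,1\}^\Omega\to[0,1]$ is a \emph{fractional homomorphism} if $(m(w_1),\dots,m(w_k))\in\conv(R)$ whenever the matrix with rows $w_1,\dots,w_k$ has all its columns in $R$.
\end{definition}

We use only the following \emph{forcing rule}. Let $t$ be a forbidden pattern on $I$, and let the rows $(w_i)_{i\in I}$ have all columns in $R|_I$. If $m(w_i)=t_i$ for all $i\ne j$, then $m(w_j)=1-t_j$.

\begin{lemma}[Filter structure]\label{lem:filter}
Suppose a fractional homomorphism $m$ attains both $0$ and $1$. Then there are a word $\sigma\in\{0,1\}^\Omega$ and a proper filter $\F$ on $\Omega$ such that
\[
m(w)=1\iff\{\omega:w_\omega=\sigma_\omega\}\in\F,\qquad
m(w)=0\iff\{\omega:w_\omega\ne\sigma_\omega\}\in\F.
\]
\end{lemma}

\begin{proof}
Write $\bar b$ for the constant word $b$. We first reduce to the \emph{unanimous} case, in which $m(\bar0)=0$ and $m(\bar1)=1$. Either equation implies the other, by forcing with a pattern from Lemma~\ref{lem:patterns}(i).

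Take a shortest constant forbidden pattern, with value $b$, and a position $j$ in it. Both constant patterns on the remaining positions are allowed. Put a word $w$ with $m(w)=b$ in all those rows. Row $j$ must be $1-b$ where $w=b$, and it can be given a constant value elsewhere. So row $j$ is either $\overline{1-b}$ or $\neg w$, and its value is forced to be $1-b$. The first case gives unanimity. The second gives a word $\sigma$ with $m(\sigma)=1$ and $m(\neg\sigma)=0$.

Suppose we are in the second case. If $\B$ is symmetric, then $w\mapsto m(w\oplus\neg\sigma)$ is a unanimous fractional homomorphism, and it suffices to treat that map. Otherwise choose $r\in R$ with $\neg r\notin R$, and a minimal forbidden subpattern $t$ of $\neg r$. Then $\neg t$ is allowed. Fix a position $j$. In each other row $i$, put $\sigma$ if $t_i=1$ and $\neg\sigma$ if $t_i=0$. Put $\overline{1-t_j}$ in row $j$. Every column is $t\oplus e_j$ or $\neg t$, so forcing gives unanimity.

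Now assume unanimity. Let $[S,b]$ be the word equal to $b$ on $S$ and to $1-b$ elsewhere, and put $\F_b=\{S:m([S,b])=b\}$. Then $\Omega\in\F_b$ and $\varnothing\notin\F_b$. In the next three steps, each unspecified row $l$ is the constant word $\overline{t_l}$.

\emph{The families agree.} Let $t$ be minimal and constantly $b$. Use $[S,b]$ in row $i$ and $[S,1-b]$ in row $j$. The columns are $t\oplus e_j$ and $t\oplus e_i$. Thus $\F_b\subseteq\F_{1-b}$ for both $b$. Call the common family $\F$.

\emph{Upward closure.} Take $t,i,j$ from Lemma~\ref{lem:patterns}(iii). For $S\in\F$ and $S'\supseteq S$, use $[S,t_i]$ in row $i$ and $[S',1-t_j]$ in row $j$. The columns are among $t\oplus e_j$, $t\oplus e_i\oplus e_j$ and $t\oplus e_i$. Thus $S'\in\F$.

\emph{Intersections.} Let $S,S'\in\F$. Replacing $S'$ by $S'\cup(\Omega\setminus S)$, we may assume $S\cup S'=\Omega$. Take a minimal pattern with three distinct positions $i,i',j$, and put $[S,t_i]$, $[S',t_{i'}]$ and $[S\cap S',1-t_j]$ in these rows. Every column differs from $t$ in exactly one position. Thus $S\cap S'\in\F$.
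\end{proof}

\begin{proposition}[Measurable rigidity]\label{prop:meas}
Let $G:\{0,1\}^{\mathbb N}\to\{0,1\}$ be measurable. Suppose that, for each $R$, applying $G$ to the rows of a matrix with independent $\mu_R$-columns almost surely gives a tuple of $R$. Then $G$ equals a dictator or a negated dictator $\pi_p$-almost everywhere.
\end{proposition}

\begin{proof}
Let $m(w)$ be the limit, along a fixed nonprincipal ultrafilter, of the mean of $G$ given the first $n$ bits of $w$. Conditioning a random matrix on its first $n$ columns shows that $m$ is a fractional homomorphism. By martingale convergence, $m=G$ almost everywhere. Both values have positive measure, since $\B$ is neither $0$-valid nor $1$-valid. So Lemma~\ref{lem:filter} applies.

Choose $L$ with $pL$ an integer, and a finite prefix $u$ given which $\{m=1\}$ has probability greater than $1-1/L$. Form $L$ rows beginning with $u$, whose later columns are independent uniform vectors with exactly $pL$ ones. With positive probability all rows have value one. At each coordinate after $u$, some row disagrees with $\sigma$. Intersecting the agreement sets shows that $\F$ contains a finite set.

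Thus $\F$ is generated by a finite nonempty set $S$. If $|S|\ge2$, the words agreeing with $\sigma$ on some but not all of $S$ have positive measure and fractional values. Hence $|S|=1$.
\end{proof}

\section{Random faces of a slice}

For $f:\{0,1\}^N\to[0,1]$, let $\hat f(S)$ be its Fourier coefficients under $\pi_p$. Call $f$ \emph{$\tau$-regular} if
\[
\sum_{S\ni i}2^{-|S|}\hat f(S)^2\le\tau\qquad\text{for every }i.
\]
We use the following theorem of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}, in the form stated in \cite[Theorem 2.4]{AF}.

\begin{theorem}[It Ain't Over Till It's Over]\label{thm:moo}
For $p,q,\varepsilon\in(0,1)$ there are $d,\tau,\delta>0$ with the following property. Let $f:\{0,1\}^N\to\{0,1\}$ satisfy $\E f\ge\varepsilon$ and $\sum_{S\ni i,\,|S|\le d}\hat f(S)^2\le\tau$ for all $i$. Let $y\sim\pi_p$, and let $Z$ contain each coordinate independently with probability $q$. Then $\E[f(y)\mid Z,y_{Z^c}]\ge\delta$ with probability at least $1-\varepsilon$.
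\end{theorem}

Let $F$ be a Boolean function on the slice of weight $K$ in $\{0,1\}^N$. Its \emph{lift} is $f(y)=\E[F(x)\mid y]$, where $x$ is a uniformly chosen slice point nearest to $y$. If $y\sim\pi_p$, then $x$ is uniform, so $\E f=\E F$.

The \emph{face} through $x$ with free set $Z$ consists of the slice points that agree with $x$ outside $Z$. Let $h(Z,x)$ be the mean of $F$ on it. Write $H_{a,b}$ for $h(Z,x)$ when $x$ is uniform and $Z$ consists of $a$ random ones and $b$ random zeros of $x$.

\begin{lemma}[Regular functions survive on faces]\label{lem:face}
For $c,\alpha,\eta\in(0,1)$ there are $\gamma,\tau>0$ such that the following holds for all large $N$. If $|K-pN|\le\sqrt N$, $\E F\ge\alpha$, and the lift of $F$ is $\tau$-regular, then
\[
\Pr[H_{a,a}<\gamma]\le\eta\qquad\text{whenever }cN\le a\le\min(K,N-K).
\]
\end{lemma}

\begin{proof}
Suppose the law of $(x,Z,Z')$ is invariant under coordinate permutations, with $Z\subseteq Z'$. By symmetry, $x$ is uniform on its $Z$-face given $(Z,Z',x_{Z^c})$, and uniform on its $Z'$-face given $Z'$ and its values outside $Z'$. Hence $h(Z',x)$ is a conditional expectation of $h(Z,x)$, and
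\begin{equation}\label{eq:energy}
\E\big(h(Z,x)-h(Z',x)\big)^2=\E h(Z,x)^2-\E h(Z',x)^2.
\end{equation}
In particular, $\E H_{a,b}^2$ is nonincreasing in $a$ and in $b$.

If the lemma fails, there are counterexamples with $N\to\infty$ and $\gamma,\tau\to0$. By Helly's selection theorem, we may assume that the monotone functions
\[
q\longmapsto\E H_{\lfloor qK\rfloor,\lfloor q(N-K)\rfloor}^2
\]
converge pointwise to a function $g$. Fix a continuity point $q\in(0,c)$ of $g$.

Take $y,Z$ as in Theorem~\ref{thm:moo}, and let $x$ be a random nearest point to $y$. Let $(y',x')$ be a conditionally independent copy of $(y,x)$ given $(Z,y_{Z^c})$. Put $Z'=Z\cup\{i:x_i\ne x'_i\}$. The expected distance from $y$ to $x$ is $O(\sqrt N)$, so $\E|Z'\setminus Z|=O(\sqrt N)$.

With probability $1-o(1)$, both $Z$ and $Z'$ contain $qK+o(N)$ ones and $q(N-K)+o(N)$ zeros of $x$. By monotonicity and continuity, both terms on the right of \eqref{eq:energy} tend to $g(q)$. The same holds for $x'$, and $h(Z',x)=h(Z',x')$. Therefore
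\[
\E\big(h(Z,x)-h(Z,x')\big)^2\to0.
\]
Thus $h(Z,x)$ is within $o(1)$ in $L^2$ of its conditional mean given $(Z,y_{Z^c})$. By symmetry inside $Z$, this mean is $\E[f(y)\mid Z,y_{Z^c}]$.

To apply Theorem~\ref{thm:moo}, round the values of $f$ independently to $\{0,1\}$, preserving their expectations. Put $\theta=\max(p,1-p)$. The change in each Fourier coefficient has variance at most $\theta^N$. The mean square change in the conditional mean is at most $\E\theta^{|Z|}=o(1)$. For fixed $d$ there are only polynomially many coefficients of degree at most $d$. So some rounding satisfies the hypotheses with $\varepsilon=\min(\alpha/2,\eta/4)$ and has conditional means within $o(1)$ of those of $f$. We obtain a fixed $\delta>0$ with
\[
\Pr[h(Z,x)<\delta/2]\le\eta/4+o(1).
\]

Since $q<c$, with probability $1-o(1)$ the set $Z$ contains at most $a$ ones and at most $a$ zeros. On the exceptional event, replace it by the empty set. Enlarge it at random to contain exactly $a$ of each. Then $H_{a,a}$ is a conditional expectation of $h(Z,x)$. Whenever it is below $\delta/4$, the conditional probability of $h(Z,x)<\delta/2$ is at least $1/2$. Hence $\Pr[H_{a,a}<\delta/4]\le\eta/2+o(1)$, a contradiction.
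\end{proof}

\section{Proof of slice rigidity}\label{sec:rigid}

Let $F_N$ be solutions of $\Sl_N$ along a sequence of admissible $N\to\infty$. It suffices to show that some $F_N$ is a dictator or a negated dictator. We pass to subsequences and permute coordinates freely.

\subsection{Agreement on most points}

\begin{proposition}\label{prop:most}
Along a subsequence, $F_N$ agrees with a dictator or a negated dictator on a $1-o(1)$ fraction of the slice.
\end{proposition}

\begin{proof}
\emph{Regular prefixes.} Let $f$ be the lift of $F_N$. For a set $J$ of coordinates, let $f_u$ be the restriction of $f$ by $u\in\{0,1\}^J$, and put
\[
\Phi(J)=\E_{u\sim\pi_p}\sum_S2^{-|S|}\hat f_u(S)^2=\sum_S2^{-|S\setminus J|}\hat f(S)^2\in[0,1].
\]
Suppose $f_u$ fails to be $\tau$-regular with probability greater than $\tau$. Add to $J$ one offending coordinate for each such $u$. This adds at most $2^{|J|}$ coordinates and raises $\Phi$ by at least $\tau^2$. So the process stops at a size bounded independently of $N$.

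Apply this successively with $\tau=2^{-\ell}$, adding at least one coordinate each time. Reorder the coordinates and take a diagonal subsequence. We obtain $n_1<n_2<\cdots$ and sets $U_\ell\subseteq\{0,1\}^{n_\ell}$ of measure at least $1-2^{-\ell}$, such that $f_u$ is $2^{-\ell}$-regular for $u\in U_\ell$ and all large $N$.

Moving to a nearest slice point alters a fixed prefix with probability $o(1)$. Thus $f_u$ is within $o(1)$ in $L^2$ of the lift of the restriction of $F_N$ by $u$. That lift is therefore $2^{1-\ell}$-regular for large $N$.

We may also assume that
\[
m(u)=\lim_N\E[F_N(x)\mid x\text{ begins with }u]
\]
exists for every finite word $u$. This is a bounded martingale under $\pi_p$. For almost every infinite word $w$, it converges to a value $m(w)$, and the length-$n_\ell$ prefix of $w$ lies in $U_\ell$ for all large $\ell$. Call such a word \emph{typical}, and \emph{undecided} if also $0<m(w)<1$.

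\emph{Undecided rows.} Let $w_1,\dots,w_k$ be typical rows with all columns in $R$, and let $I$ index the undecided ones. We claim:
\begin{quote}
If $J\subseteq I$ and $R|_J$ is flexible, then for every $t\in\{0,1\}^J$ there is $r\in R$ with $r_J=t$ and $r_i=m(w_i)$ for all $i\notin I$.
\end{quote}
Choose $\alpha>0$ with $\alpha<m(w_i)<1-\alpha$ for $i\in I$. Take $\gamma,\tau$ from Lemma~\ref{lem:face} with $c=\mu_*/(4k)$ and $\eta=1/(2k)$, and with $\gamma\le1$. Fix a large $\ell$, and then let $N$ be large. Draw a uniform exact $R$-matrix whose first $n_\ell$ columns are those of $(w_1,\dots,w_k)$. Each row is uniform among the slice points with its prefix.

Project the remaining columns to $J$. For each $i\in J$, choose two tuples of $R|_J$ that differ only at $i$. Mark $a=\lceil cN\rceil$ random columns of each of these two types, and call the marked set $Z_i$. There are enough columns to choose the $Z_i$ disjointly. Condition on these sets and on all projected entries except those of row $i$ on $Z_i$, for $i\in J$. The rows indexed by $J$ are now independent, and row $i$ is uniform on a face with free set $Z_i$.

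By symmetry, each of these faces is distributed as in Lemma~\ref{lem:face}. Apply that lemma to the restriction of $F_N$ or of $1-F_N$, according to $t_i$. With probability at least $1/2$, the value $t_i$ has density at least $\gamma$ on the $i$th face for all $i\in J$. So $F_N$ gives the pattern $t$ with probability at least $\gamma^k/2$.

This bound does not depend on $\ell$. For large $\ell$ and $N$, the probability that some row $i\notin I$ receives a value other than $m(w_i)$ is less than $\gamma^k/2$. Since $F_N$ is a solution, the claim follows.

If $R|_I$ were not affine, a minimal non-affine projection of it would be flexible and not full, by Lemma~\ref{lem:patterns}(iii). This contradicts the claim. So $R|_I$ is affine. Choose $J\subseteq I$ such that $R|_I$ projects bijectively onto $\{0,1\}^J$. The claim now gives
\begin{equation}\label{eq:affine}
R|_I\times\{(m(w_i))_{i\notin I}\}\subseteq R.
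\end{equation}

\emph{Removing undecided words.} For $j\in\mathbb N$, define $G_j(w)$ to be the parity of bits $j,j+1,j+2$ of $w$ if $w$ is undecided, and $m(w)$ on other typical words. An affine relation is closed under sums of three tuples. So \eqref{eq:affine} shows that $G_j$ satisfies Proposition~\ref{prop:meas}.

Suppose the undecided words have positive measure. Choose a finite prefix given which their probability exceeds $1-\min(p,1-p)$, and choose $j$ beyond it. For each $l\in\{j,j+1,j+2\}$, a set of positive measure consists of undecided words that remain undecided when bit $l$ is flipped. Hence $G_j$ depends on all three bits, contrary to Proposition~\ref{prop:meas}.

Thus $m=G_1$ almost everywhere, so $m$ is a dictator or a negated dictator at some coordinate $i$. The same is then true of $m(u)$ on words of length $i$, which proves the proposition.
\end{proof}

Rename the distinguished coordinate as $1$. Suppose $F_N$ is close to $1-x_1$. A random exact $R$-matrix has first column $r$ with probability $\mu_R(r)$, and $F_N$ follows $1-x_1$ on all its rows with probability $1-o(1)$. So $\B$ is symmetric, and we may replace $F_N$ by $1-F_N$. We may therefore assume that the error set
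\[
E_N=\{x:F_N(x)\ne x_1\}
\]
has density $o(1)$.

\subsection{Agreement under every short restriction}

\begin{lemma}\label{lem:uniform}
Uniformly over all $T\subseteq[N]$ with $|T|\le\mu_*N/2$ and all $u\in\{0,1\}^T$,
\[
\Pr[x\in E_N\mid x_T=u]=o(1).
\]
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, there are restrictions $(T_N,u_N)$ whose error density is bounded away from zero. By averaging we may add coordinate $1$ to $T_N$. We may also assume that all $u_N$ have the same first bit $b$.

Put $m_N(u)=\E[F_N(x)\mid x_{T_N}=u]$. Since $|T_N|\le\mu_*N$, any choice of columns of $R$ on $T_N$ extends to an exact $R$-matrix. Averaging over the extensions shows that $m_N$ is a fractional homomorphism. Let $\Omega$ be the disjoint union of the $T_N$. Taking the limit of $m_N$ along a nonprincipal ultrafilter gives a fractional homomorphism $m$ on $\{0,1\}^\Omega$.

There is a bounded number $L$ of slice points with first bit one, among which every other coordinate takes both values. To see this, cover the other coordinates by boundedly many sets of size at most $\mu_*N/2$, and prescribe each set in turn to be all ones and all zeros. Apply to these $L$ points a common random permutation fixing coordinate $1$. Each becomes uniform on $\{x:x_1=1\}$. So some permutation gives all $L$ restrictions to $T_N$ the $m_N$-value $1-o(1)$. Similarly, some restriction has value $o(1)$.

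Hence $m$ attains zero, and it equals one on $L$ words that are one at all the first coordinates and take both values at every other point of $\Omega$. Apply Lemma~\ref{lem:filter} and intersect the $L$ agreement sets. We obtain a member of $\F$ that consists of first coordinates and on which $\sigma=1$. The word formed by the $u_N$ equals $b$ on this set, so its $m$-value is $b$. This contradicts the choice of the restrictions.
\end{proof}

\subsection{Agreement at every point}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose that $E_N\ne\varnothing$ along a subsequence. Let $P_\rho$ be the random step from $x$ to a uniform slice point having $(p^2+\rho p(1-p))N$ ones in common with $x$. If positions $i,j$ have correlation $\rho$ under $\mu_R$, this is the law of row $j$ of a uniform exact $R$-matrix given row $i$.

\emph{Errors propagate.} Let $x\in E_N$ have first bit $b$, so that $F_N(x)=1-b$. Suppose $t$ is a minimal forbidden pattern with $t_i=1-b$. Draw an exact matrix whose row $i$ is $x$. With probability at least $\mu_*$, its first column restricts to $t\oplus e_i$. On this event another row of the pattern belongs to $E_N$, since otherwise $F_N$ would produce $t$. Thus $P_\rho(x,E_N)\ge\mu_*/k$, where $\rho$ is the correlation between $i$ and some other position of the pattern.

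We can arrange that $|\rho|<1$. If no relation has two positions that are always opposite, use a constant minimal pattern. By minimality it cannot contain two positions that are always equal. If some relation does have opposite positions, then $p=1/2$ and $F_N(\neg x)=1-F_N(x)$, so $E_N$ is closed under complementation. In that case use a minimal pattern with at least three positions. Any two of its positions take at least three joint values. The argument applies to $x$ or to $\neg x$, and $P_\rho(\neg x,\cdot)=P_{-\rho}(x,\cdot)$.

So there are a finite set $\Lambda\subset(-1,1)$ and $\kappa>0$, independent of $N$, such that a step with uniformly random $\rho\in\Lambda$ leads from any point of $E_N$ into $E_N$ with probability at least $\kappa$. Fix $x\in E_N$ and a large constant $s$. For some $\rho_1,\dots,\rho_s\in\Lambda$, the corresponding walk $x=x^0,x^1,\dots,x^s$ satisfies
\begin{equation}\label{eq:walk}
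\Pr[x^s\in E_N]\ge\kappa^s.
\end{equation}

\emph{Comparison with short restrictions.} We use two standard consequences of Stirling's formula. Consider a hypergeometric variable for which the numbers of successes, failures, drawn items and undrawn items are all $\Theta(N)$. Its atoms are $O(N^{-1/2})$. Moreover, its atoms within $L\sqrt N$ of the mean are at least $c_LN^{-1/2}$, for fixed $L$ and large $N$.

Let $Y_j$ be the number of common ones of $x$ and $x^j$. Given $x^{j-1}$, it is a sum of two independent hypergeometric variables, with total mean $p^2N+\rho_j(Y_{j-1}-p^2N)$ and variance at most $N$. Hence
\[
\E Y_j=\big(p^2+\rho_1\cdots\rho_j\,p(1-p)\big)N,\qquad\operatorname{Var}Y_j\le jN.
\]
For large $s$, with probability $1-o(1)$ the points $x$ and $x^{s-1}$ divide $[N]$ into four cells of linear size. The last step selects the proportion $p+\rho_s(1-p)$ of the ones of $x^{s-1}$ and the proportion $p-\rho_sp$ of its zeros. Since $|\rho_s|<1$, at least one proportion lies strictly between zero and one. So, outside an event of probability $o(1)$, the atoms of $Y_s$ are $O(N^{-1/2})$.

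Now choose $v\le\mu_*N/2$ random ones of $x$, set them all to one or all to zero, and complete them to a uniform slice point $z$. By Lemma~\ref{lem:uniform}, $\Pr[z\in E_N]=o(1)$. The number of common ones of $x$ and $z$ is a shifted hypergeometric variable of the above kind. In the two cases its mean is
\[
v+\frac{(pN-v)^2}{N-v}\qquad\text{or}\qquad\frac{(pN-v)\,pN}{N-v}.
\]
These means move in steps of size $O(1)$ through an interval $[p^2N-c'N,\,p^2N+c'N]$, with $c'>0$ independent of $s$. For large $s$ we can therefore match $\E Y_s$ to within $O(1)$.

Given their overlap with $x$, both $z$ and $x^s$ are uniform. Comparing atoms within $L\sqrt N$ of $\E Y_s$, and using Chebyshev's inequality outside that window, gives
\[
\Pr[x^s\in E_N]\le o(1)+\frac{s}{L^2}+O_L(1)\Pr[z\in E_N].
\]
Let $N\to\infty$ and then $L\to\infty$. This contradicts \eqref{eq:walk}.
\end{proof}

\section{The dichotomy and exact approximation thresholds}

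\begin{theorem}[All-or-nothing dichotomy]\label{thm:main}
Fix a finite one-sorted Boolean template with balanced, rational, full-support tables.
\begin{enumerate}[label=(\roman*)]
\item If the template is not hard, then $\NCF=1$ can be distinguished from $\NCF=0$ in polynomial time.
\item If it is hard, then distinguishing $\NCF=1$ from $\NCF=0$ is NP-hard.
\item If it is hard, then distinguishing $\NCF=1$ from $\NCF=\lambda$ is NP-hard even when a solution is supplied.
\end{enumerate}
Parts (ii) and (iii) hold with the number of occurrences of each variable bounded by a constant depending on the template and tables.
\end{theorem}

\begin{proof}
Part (i) follows from Schaefer's algorithms, since $\NCF>0$ is equivalent to satisfiability.

For the other parts we reduce from three-colourability of connected graphs of bounded degree, which is NP-complete \cite{GJS}. (Components can be joined by bridges without affecting colourability.) Given such a graph $G$, orient its edges and choose a root edge. Fix a large admissible $N$ for which Theorem~\ref{thm:rigid} holds. A solution on a copy of $\Sl_N$ is then specified by a coordinate and a sign.

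\emph{Construction.} Put $U=\varnothing$ for (ii) and $U=\{1\}$ for (iii). Cover $[N]\setminus U$ by at most $N$ six-element subsets $T\subseteq[N]\setminus U$. Identify each $T$ with the six ordered pairs of distinct colours. For each $T$ and each edge $e$, take a copy $\Sl_{T,e}$ of $\Sl_N$. For the root edge, use the same copy for all $T$.

Whenever distinct edges $e,e'$ meet at a vertex $v$, we link $\Sl_{T,e}$ and $\Sl_{T,e'}$. In each copy, partition $[N]$ into the singletons outside $T$ and three classes of size two, according to the colour assigned to $v$. The two partitions correspond class by class. A $0$--$1$ assignment to the classes of total weight $pN$ thus specifies a variable in each copy.

For every two distinct signed classes, choose such an assignment on which they take different values, and identify its two variables. These identifications hold exactly when the two copies have the same sign and their coordinates lie in corresponding classes.

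Each choice can be made by prescribing at most eight coordinates, which leaves exponentially many candidates in $N$. Each copy takes part in only $O(N^3)$ identifications. For large $N$ we can therefore choose greedily, using each variable at most once. The resulting instance $\X$ has linear size and bounded occurrence, and no two variables of one copy are identified. In case (iii), taking the dictator $x_1$ in every copy gives the supplied solution.

\emph{Colourable graphs.} Fix a proper colouring, and choose $\omega\in[N]$ uniformly. For each $T$ with $\omega\notin T$, give all copies $\Sl_{T,e}$ the dictator $\omega$. For each $T$ containing $\omega$, permute the colours so that the root edge receives the pair labelled $\omega$. Then give $\Sl_{T,e}$ the dictator labelled by the colour pair of $e$.

All links are satisfied. Since $S_3$ acts simply transitively on the six pairs, the coordinate of each copy is uniform on $[N]$. Every constraint therefore has exactly its prescribed law, and $\NCF(e_\X)=1$.

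\emph{Uncolourable graphs.} Suppose a solution gives the root copy a coordinate in some $T$. By connectivity, all copies $\Sl_{T,e}$ have coordinates in $T$. The links make their colour pairs consistent, so they define a proper colouring. This is impossible, and hence the root coordinate belongs to $U$.

In case (ii) there is no solution, so $\NCF(e_\X)=0$. In case (iii), the links force coordinate $1$ and a common sign in every copy. There is thus one solution, or two if $\B$ is symmetric. Every tuple of every relation occurs as the first column of some exact matrix, so each solution uses an event of capacity $\mu_*$. Hence $\NCF(e_\X)\le\lambda$, and Lemma~\ref{lem:floor} gives equality.
\end{proof}

\begin{corollary}[Constant estimates are optimal]\label{cor:approx}
Fix a hard Boolean template with balanced tables, and consider instances supplied with a solution. Constant estimates approximate $\NCF$ within additive error $(1-\lambda)/2$, and from below within factor $1/\lambda$. Achieving any smaller constant error or factor is NP-hard.
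\end{corollary}

\begin{proof}
Use the estimates $(1+\lambda)/2$ and $\lambda$. A better approximation would decide the promise in Theorem~\ref{thm:main}(iii).
\end{proof}

\begin{remark}[Katende's two Boolean families]
For uniform $\NAE_3$ we have $\lambda=1/3$, and our scopes have distinct variables. The value-preserving compiler \cite[Theorem 5.9]{Kat} transfers both gaps to simple hypergraphs of maximum degree seven. This answers \cite[Open Problem 9.1]{Kat} with the largest possible gap. It also shows that the minority congestion $\beta=1/(3\NCF)$ is NP-hard to approximate within any factor below the trivial factor three.

Applying the gate identity \cite[Theorem 6.1]{Kat} to part (ii) gives the gap $\vartheta$ versus $1$ for his five-ary switch with baseline mass $\vartheta$. The additive hardness there rises from $(1-\vartheta)/6$ to $(1-\vartheta)/2$, which is optimal on gated instances.
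\end{remark}

\section{A barrier at three values}

\begin{proposition}[The promise can remove hardness]\label{prop:three}
There is a one-sorted template on three values, with balanced, rational, full-support tables, for which satisfiability is NP-complete but $\NCF=1$ can be distinguished from $\NCF=0$ in polynomial time.
\end{proposition}

\begin{proof}
Use the domain $\{0,+,-\}$. Let
\[
M=\{(0,0),(+,-),(-,+)\},
\]
with probabilities $3/5,1/5,1/5$. Let $W$ consist of the quadruples with exactly one or exactly four nonzero entries. Its table chooses one of the five possible sets of nonzero positions uniformly, and then chooses independent uniform signs. Every marginal is $(3/5,1/5,1/5)$.

The constraint $M(z,z)$ forces $z=0$. Then $W(x_1,x_2,x_3,z)$ says that exactly one $x_i$ is nonzero. So satisfiability contains positive $1$-in-$3$ SAT and is NP-complete.

Given an instance, form the graph of its $M$-constraints, including loops. If this graph is bipartite, a proper colouring by $+$ and $-$ satisfies all constraints, so $\NCF>0$. Otherwise every solution is zero along an odd closed walk. All solutions then use one event of capacity $3/5$, so $\NCF\le3/5$. A bipartiteness test decides the promise.
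\end{proof}

\section{Scope, open problems, and conclusion}

For one-sorted Boolean templates with balanced tables, exact knowledge of the local statistics of a random solution does not move Schaefer's boundary. On the hard side, a supplied solution yields nothing beyond the weight of that solution and its complement. Two is the largest domain size for which the first statement holds for all templates, unless $\mathsf P=\mathsf{NP}$.

The proof of rigidity uses compactness and gives no explicit bound on $N$, or on the resulting occurrence bound. Theorem~\ref{thm:main}(i) concerns the promise problem only and does not evaluate $\NCF$ for tractable templates.

\begin{openproblem}[Several Boolean sorts]
Does the all-or-nothing dichotomy persist for several two-valued sorts with different marginals? Lemma~\ref{lem:filter} uses a single sort in an essential way.
\end{openproblem}

\begin{openproblem}[Dependence on the probabilities]
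On a larger finite domain, can two balanced full-support realizations of one template give all-or-nothing problems of different complexity?
\end{openproblem}

\end{document}
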